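# A Short Convergence Proof for the Two-Block ADMM Splitting of the Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Storath and Weinmann that their two-block ADMM iteration for the four-neighbor Potts model converges. As in the original proof, the coupling parameters may be any positive nondecreasing sequence with summable inverse square roots. Each minimization step displaces its input by at most a summable factor times a running total of the earlier displacements. This total therefore stays bounded, and the iterates converge. The argument needs neither the explicit form of the subproblems nor a separate boundedness estimate. It applies to any two nonnegative functionals of at most quadratic growth whose subproblems have minimizers. In particular, it covers the two-block iterations for vector-valued images and for missing data.

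**Key words.** Potts model, piecewise constant Mumford–Shah model, ADMM splitting, nonconvex optimization, convergence of iterates

**AMS subject classifications.** 65K10, 90C26, 94A08

## 1. Introduction

Many tasks in image processing require dividing an image into regions of nearly constant value. A standard variational formulation is the Potts, or piecewise constant Mumford–Shah, model [7, 6],

$$\gamma\|\nabla u\|_0+\|u-f\|^2\to\min. \tag{1.1}$$

Here $f$ is the image, $\|\nabla u\|_0$ counts the jumps of $u$ between neighboring pixels, $\|\cdot\|$ is the Euclidean norm, and $\gamma>0$ is the price of a jump.

Storath and Weinmann [8] treat (1.1) by the alternating direction method of multipliers (ADMM) with growing coupling parameters $\mu_k$. Their algorithm alternates between univariate Potts problems on the columns and on the rows of the image. They show that the two resulting sequences have a common limit [8, Theorem 1]. The purpose of this paper is to simplify the proof of that theorem.

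**1.1. Existing convergence proofs.** The proof in [8, Appendix A] works with the subproblems obtained by merging the data term with the coupling term. It starts from one residual bound for each subproblem. Six further estimates eliminate the multiplier and one primal variable, and show that the other variable is close to a convex combination of its predecessor and $f$. This relation is used first to bound the iterates, and then again to show that they form a Cauchy sequence. We know of no other published proof for this iteration.

Several related results concern splittings in which the data term has a block of its own. Storath, Weinmann, and Demaret [9] treat such a splitting for inverse Potts problems, under the same assumption on $\mu_k$. Storath et al. [10] allow several directional blocks, provided that these are coupled only through the data block. The result closest in method to ours is that of Cai et al. [3, Theorem 4.1]. They assume geometric coupling parameters and a convex data term whose subgradients grow at most linearly. They control the growth of the iterates by a Gronwall-type recursion and then estimate the increments.

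Chan, Wang, and Elgendy [4] replace the regularizing step by a bounded denoiser, which moves every input by $O(\mu_k^{-1/2})$, and assume that the data term has a bounded gradient. Gavaskar and Chaudhury [5] complete that analysis for adaptive coupling parameters.

In all of these settings, the regularizing steps move their input by an amount that is bounded independently of the input. In [8], each block is the sum of a discontinuous jump penalty and an unbounded data term, so these results do not apply as stated. Weinmann, Demaret, and Storath [11] do keep the data term in every block, but their iteration has no multipliers.

**1.2. Our contribution.** We prove [8, Theorem 1] under the general assumption on $\mu_k$ made in the appendix of that paper. We leave the data term together with the jump penalty, and use only that their sum is nonnegative and grows at most quadratically. The displacement in a minimization step then depends on the distance of its input from $f$. That distance is at most a weighted sum of the earlier displacements. Writing $L_k$ for this sum plus a constant, we obtain

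$$L_{k+1}\le\bigl(1+\mu_k^{-1/2}\bigr)\bigl(1+2\mu_k^{-1/2}\bigr)L_k .$$

A bound on $L_k$ says that the displacements are summable, which gives convergence at once. This one inequality replaces the elimination, the boundedness argument, and the Cauchy estimate of [8].

The elementary tools are known. Testing a subproblem with the center of its quadratic term is done in [3, 8, 9, 11]. The identification of the scaled multiplier with the last displacement is used in [3], as is a growth condition combined with a recursion. The final step is the usual discrete Gronwall argument. What we add is to apply the test to both complete blocks of the ADMM iteration, and to run the recursion on the accumulated displacement itself.

Like [8, Theorem 1], our results concern the two-block iteration and do not assert that the limit minimizes (1.1). We do not treat the four-block variant [8, (3.3)], whose convergence is stated there separately and without proof.

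**1.3. Organization of the paper.** Section 2 recalls the iteration and states the theorem. Section 3 contains extensions, and section 4 concludes. The proofs are in the appendices. Section 2 and Appendix A can be read on their own.

## 2. Convergence of the ADMM splitting for the Potts problem

We first consider a scalar image $f\in\mathbb R^{m\times n}$. For $x\in\mathbb R^{m\times n}$, let

$$\|\nabla_1x\|_0=\#\{(i,j):x_{ij}\ne x_{i+1,j}\},\qquad \|\nabla_2x\|_0=\#\{(i,j):x_{ij}\ne x_{i,j+1}\}.$$

The four-neighbor version of the functional (1.1) is $F_1+F_2$, where

$$F_d(x)=\gamma\|\nabla_dx\|_0+\tfrac12\|x-f\|^2,\qquad d=1,2. \tag{2.1}$$

There are at most $mn$ jumps in each direction. Hence, with $C=\sqrt{2\gamma mn}$,

$$0\le F_d(x)\le\tfrac12\bigl(C+\|x-f\|\bigr)^2. \tag{2.2}$$

The ADMM iteration (cf. [1]) for minimizing $F_1(u)+F_2(v)$ subject to $u=v$ is

$$\begin{cases}
u^{k+1}\in\operatorname{argmin}_u\ F_1(u)+\frac{\mu_k}{2}\bigl\|u-\bigl(v^k-\frac{\lambda^k}{\mu_k}\bigr)\bigr\|^2,\\[3pt]
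v^{k+1}\in\operatorname{argmin}_v\ F_2(v)+\frac{\mu_k}{2}\bigl\|v-\bigl(u^{k+1}+\frac{\lambda^k}{\mu_k}\bigr)\bigr\|^2,\\[3pt]
\lambda^{k+1}=\lambda^k+\mu_k(u^{k+1}-v^{k+1}).
\end{cases}\tag{2.3}$$

Both objectives are lower semicontinuous and coercive, so minimizers exist. If there are several, any of them may be chosen.

Algorithm 1 of [8] is the iteration (2.3) with $v^0=f$, $\lambda^0=0$, and $\mu_k=\tau^k\mu_0$, where $\mu_0>0$ and $\tau>1$; see [8, (2.4)]. It solves the first line column by column and the second line row by row, in both cases exactly. Unlike graph cut methods [2], it needs no finite label set. Convergence refers to the sequences obtained by running it without a stopping rule.

**Theorem 1** (Storath and Weinmann [8]). *Let $0<\mu_0\le\mu_1\le\cdots$ satisfy $\sum_k\mu_k^{-1/2}<\infty$. Let $u^k,v^k,\lambda^k$ be generated by (2.3), with the functionals (2.1) and with $v^0=f$, $\lambda^0=0$. Then $u^k$ and $v^k$ converge to a common limit $u^*$, and $\lambda^k/\mu_k\to0$. In particular, Algorithm 1 of [8] converges.*

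We prove the theorem in Appendix A.

## 3. Extensions of the convergence result

The only property of $F_1$ and $F_2$ used in the proof is (2.2). We record what this gives for other functionals. Nothing in this section is needed for Theorem 1.

**3.1. Functionals of quadratic growth.** The argument allows arbitrary starting values and yields an error bound. We write $S_k=\sum_{j\ge k}\mu_j^{-1/2}$.

**Theorem 2.** *Let $H$ be a real Hilbert space, let $K>0$, and let $F_1,F_2:H\to\mathbb R$ satisfy*

$$0\le F_d(x)\le\tfrac{K^2}{2}(1+\|x\|)^2\qquad\text{for all }x\in H,\ d=1,2. \tag{3.1}$$

*Let $0<\mu_0\le\mu_1\le\cdots$ with $S_0<\infty$. Suppose that $u^k,v^k,\lambda^k$ satisfy (2.3) for all $k\ge0$, with arbitrary $v^0,\lambda^0\in H$. Then $u^k$ and $v^k$ converge in norm to a common limit $u^*$, and $\lambda^k/\mu_k\to0$. Moreover,*

$$\|v^k-u^*\|\le 3Ke^{3KS_0}\bigl(1+\|v^0\|+\|\lambda^0\|/\mu_0\bigr)\,S_k. \tag{3.2}$$

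The proof is in Appendix B. For $\mu_k=\tau^k\mu_0$, the bound (3.2) is $O(\tau^{-k/2})$. Its constant is exponential in $S_0$. For the functionals (2.1) and small $\mu_0$, the explicit computation in [8] leads to a better constant.

**3.2. Missing data and vector-valued images.** Let $f\in\mathbb R^{m\times n\times s}$, and count a jump whenever two neighboring pixel vectors differ. Let $w_{ij}\ge0$ be weights, with weight zero at missing pixels. The two-block iterations of [8, sections 3.2 and 3.3] are instances of (2.3) with

$$F_d(x)=\gamma\|\nabla_dx\|_0+\tfrac12\sum_{i,j}w_{ij}\|x_{i,j,:}-f_{i,j,:}\|^2 .$$

Minimizers exist for the same reason as in section 2. There are still at most $mn$ jumps in each direction, and $\|x-f\|\le(1+\|f\|)(1+\|x\|)$. Thus (3.1) holds with

$$K^2=2\gamma mn+(1+\|f\|)^2\max_{i,j}w_{ij}.$$

These iterations therefore converge for all coupling parameters admitted in Theorem 2.

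## 4. Conclusion

We have reduced the convergence of the two-block Potts ADMM to one recursion for the accumulated displacement. For nondecreasing coupling parameters with $\sum_k\mu_k^{-1/2}<\infty$, the recursion requires only that the two functionals be nonnegative and of at most quadratic growth. The finer structure of the Potts model makes the subproblems efficiently solvable, but it is not needed for the convergence of the iterates.

## Appendix A. Proof of Theorem 1

*Proof.* Put $\varepsilon_k=\mu_k^{-1/2}$ and $p^k=\lambda^k/\mu_k$. Suppose that $x$ minimizes $F_d+\frac{\mu_k}{2}\|\cdot-z\|^2$. Comparing with $z$ and using $F_d(x)\ge0$ gives $\frac{\mu_k}{2}\|x-z\|^2\le F_d(z)$. By (2.2),

$$\|x-z\|\le\varepsilon_k\bigl(C+\|z-f\|\bigr). \tag{A.1}$$

Denote the displacements in the two minimization steps of (2.3) by

$$a^k=u^{k+1}-(v^k-p^k),\qquad b^k=v^{k+1}-(u^{k+1}+p^k).$$

Their sum is $v^{k+1}-v^k$, and the third line of (2.3) reads $\lambda^{k+1}=-\mu_kb^k$. Since $\mu_k\le\mu_{k+1}$, we have

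$$v^{k+1}=v^k+a^k+b^k,\qquad\|p^{k+1}\|\le\|b^k\|. \tag{A.2}$$

As $v^0=f$ and $p^0=0$, it follows that

$$C+\|v^k-f\|+\|p^k\|\ \le\ L_k:=C+\sum_{j<k}\bigl(\|a^j\|+2\|b^j\|\bigr). \tag{A.3}$$

Now apply (A.1) to the first step, where $z=v^k-p^k$, and to the second, where $z=u^{k+1}+p^k=v^k+a^k$. By (A.3),

$$\|a^k\|\le\varepsilon_kL_k,\qquad\|b^k\|\le\varepsilon_k\bigl(L_k+\|a^k\|\bigr).$$

Therefore

$$L_{k+1}=L_k+\|a^k\|+2\|b^k\|\le(1+2\varepsilon_k)(1+\varepsilon_k)L_k\le e^{3\varepsilon_k}L_k. \tag{A.4}$$

Since $\sum_k\varepsilon_k<\infty$, the sequence $L_k$ is bounded. By its definition, $\sum_k(\|a^k\|+\|b^k\|)<\infty$. Hence (A.2) shows that $v^k$ converges to some $u^*$ and that $p^k\to0$. Finally, $u^{k+1}=v^k-p^k+a^k\to u^*$. ∎

## Appendix B. Proof of Theorem 2

*Proof.* Define $p^k,a^k,b^k$ as in Appendix A, and put

$$\varepsilon_k=K\mu_k^{-1/2},\qquad L_k=1+\|v^0\|+\|p^0\|+\sum_{j<k}\bigl(\|a^j\|+2\|b^j\|\bigr).$$

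By (3.1), the comparison with $z$ gives $\|x-z\|\le\varepsilon_k(1+\|z\|)$ in place of (A.1). The relations (A.2) are unchanged, and they give $1+\|v^k\|+\|p^k\|\le L_k$ in place of (A.3). Thus (A.4) holds. Since $H$ is complete, the convergence statements follow as before.

Let $L_\infty=\lim_kL_k$. By (A.4), we have $L_\infty\le e^{3KS_k}L_k$ for every $k$. Together with (A.2), this yields

$$\|v^k-u^*\|\le L_\infty-L_k\le\bigl(1-e^{-3KS_k}\bigr)L_\infty\le3KS_k\,e^{3KS_0}L_0,$$

which is (3.2). ∎

## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Machine Learning, 3 (2011), pp. 1–122.

[2] Y. Boykov, O. Veksler, and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Machine Intell., 23 (2001), pp. 1222–1239.

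[3] X. Cai, J. H. Fitschen, M. Nikolova, G. Steidl, and M. Storath, *Disparity and optical flow partitioning using extended Potts priors*, Inf. Inference, 4 (2015), pp. 43–62. Theorem numbers refer to arXiv:1405.1594.

[4] S. H. Chan, X. Wang, and O. A. Elgendy, *Plug-and-play ADMM for image restoration: Fixed-point convergence and applications*, IEEE Trans. Comput. Imaging, 3 (2017), pp. 84–98; arXiv:1605.01710.

[5] R. G. Gavaskar and K. N. Chaudhury, *On the proof of fixed-point convergence for plug-and-play ADMM*, IEEE Signal Process. Lett., 26 (2019), pp. 1817–1821; arXiv:1910.14325.

[6] D. Mumford and J. Shah, *Optimal approximations by piecewise smooth functions and associated variational problems*, Comm. Pure Appl. Math., 42 (1989), pp. 577–685.

[7] R. B. Potts, *Some generalized order-disorder transformations*, Math. Proc. Cambridge Philos. Soc., 48 (1952), pp. 106–109.

[8] M. Storath and A. Weinmann, *Fast partitioning of vector-valued images*, SIAM J. Imaging Sci., 7 (2014), pp. 1826–1852.

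[9] M. Storath, A. Weinmann, and L. Demaret, *Jump-sparse and sparse recovery using Potts functionals*, IEEE Trans. Signal Process., 62 (2014), pp. 3654–3666; arXiv:1304.4373.

[10] M. Storath, A. Weinmann, J. Frikel, and M. Unser, *Joint image reconstruction and segmentation using the Potts model*, Inverse Problems, 31 (2015), 025003; arXiv:1405.5850.

[11] A. Weinmann, L. Demaret, and M. Storath, *Mumford–Shah and Potts regularization for manifold-valued data with applications to DTI and Q-ball imaging*, arXiv:1410.1699, 2014.
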